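# Logarithmic mixing of the Gibbs sampler near almost every well-conditioned convex ridge in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coordinate Gibbs sampler on $[0,1]^d$, $d\ge 3$, for the density proportional to $\exp(-A^2f^2)$ with $A$ large. Here $f$ is smooth and strongly convex, its zero set is a closed hypersurface inside the cube, and each $\partial_i^2f$ varies by a factor less than $(d-1)^2$.

We prove that after an arbitrarily small random $C^\infty$ perturbation of $f$, almost surely the spectral gap stays bounded away from zero as $A\to\infty$ and the mixing time is $\Theta(\log A)$. Diaconis's diagonal example, by contrast, needs $\Theta(A^2)$ steps. The perturbation cannot be omitted, since a round sphere has gap $O(A^{-2})$.

## 1 Introduction

Many distributions that one wishes to sample are concentrated near a hypersurface, or *ridge*. A typical example is the posterior distribution of several parameters when the data determine only one function of them. If the ridge has width $1/A$, a reversible chain making steps of that size needs order $A^2$ of them to travel along it. See [4] for the random walk Metropolis algorithm on such targets.

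Diaconis asked about the Gibbs sampler on the simplest ridge that is not aligned with the axes, given by the density $\exp(-A^2(u-v)^2)$ on the square. Gerencsér [10] proved that the mixing time has order $A^2$. Gerencsér and Ottolini [11] found the same order, in Wasserstein distance, near the diagonal of a cube.

Those ridges are flat. We show that for a large class of curved ridges the lack of alignment costs almost nothing. Let $\pi$ be the distribution on $[0,1]^d$ with density proportional to $\exp(-A^2f(x)^2)$. The Gibbs sampler $X(t)$ picks a coordinate uniformly at each step and redraws it from its conditional distribution under $\pi$. We write $\operatorname{gap}(X)$ for its spectral gap in $L^2(\pi)$, and
$$t_{\rm mix}(X,\alpha)=\sup_{X(0)}\min\{t:\|\mathcal L(X(t))-\pi\|_{\rm TV}\le\alpha\}.$$

**Definition 1.** Let $d\ge3$. A function $f\in C^\infty([0,1]^d)$ is *admissible* if

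1. its Hessian is positive definite everywhere;
2. $f>0$ on the boundary of the cube and $f<0$ somewhere;
3. $\max\partial_i^2f<(d-1)^2\min\partial_i^2f$ for each $i$.

Admissibility is open in the $C^2$ topology. Condition 3 is automatic for quadratic $f$, so every ellipsoid inside the cube is the ridge of an admissible function.

To give a meaning to "almost every", we use random perturbations, in the spirit of prevalence [13]. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $[-2,2]^d$ and is supported in $(-3,3)^d$. Put
$$F(x)=\sum_{j\ge1}\sum_{k\in\mathbb Z^d}2^{-j^2}\bigl(\omega_{jk}+\omega'_{jk}\cdot(2^jx-k)\bigr)\phi(2^jx-k),$$
where all $\omega_{jk}\in[-1,1]$ and $\omega'_{jk}\in[-1,1]^d$ are independent and uniform. The possible values of $F$ form a compact subset of $C^\infty([0,1]^d)$.

**Theorem 2.** *Let $f_0$ be admissible, and let $\theta>0$ be so small that $f=f_0+\theta F$ is admissible for all values of the coefficients. Almost surely there is $c>0$, and for each $0<\alpha<1$ there is $\beta>0$, such that for large enough $A$,*
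$$\operatorname{gap}(X)\ge c,\qquad t_{\rm mix}(X,\alpha)\le\beta\log A.$$

The constants depend on $d$ and $f$ and are not explicit. The order $\log A$ is sharp for every admissible $f$.

The speedup comes from jumps. A coordinate line meets the ridge twice, and the sampler can move from one intersection to the other. This defines $d$ involutions of the ridge, whose planar version goes back to John [14]. The main work is to prove that these involutions have a spectral gap.

Bounds for log-concave targets [1, 16] do not apply to $\pi$. Bounds based on isoperimetry and smoothness [12] deteriorate as $A$ grows. For an ellipsoid the involutions are conjugate to orthogonal reflections, so one meets the spectral gap problem for dense groups of rotations. Positive answers to that problem, beginning with [6], use arithmetic assumptions. For volume preserving diffeomorphisms, gaps are obtained in [7, 8] from expansion properties of the derivative. Our involutions need not preserve a common volume. They are also far from a generic tuple of diffeomorphisms: a single scalar function determines all of them, each fixes a hypersurface, and any $d-1$ of them conserve a coordinate.

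The proof borrows several ideas.

- Combining the expansion of sets of logarithmic size with fresh randomness comes from the work of Bilu and Linial on graph lifts [5].
- Proposition 11 uses the observation of Komlós and Szemerédi [15] that a minimal dense graph is a weak expander.
- Lemma 13 is a creation and annihilation argument of the kind used in [3, 18].
- The inequality in Lemma 5 is modelled on Zilber's for generic functions [19].

Section 2 introduces the jump process on the ridge, and Section 3 proves that it has a spectral gap. Section 4 deduces Theorem 2. Section 5 contains the lower bound and the exceptional examples.

## 2 Preliminaries, the chord walk

Let $f$ be admissible and $M=\{f=0\}$. This is a smooth, compact, connected hypersurface. Let $\mu$ be its surface measure divided by $|\nabla f|$. Where $\partial_if\ne0$ we have $d\mu=dx_{-i}/|\partial_if|$, with $x_{-i}$ denoting the coordinates other than $x_i$. The norm $\|\cdot\|$ is that of $L^2(\mu)$.

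For $x$ near $M$, let $\sigma_ix=x+\tau e_i$, where $\tau$ is the unique root of
$$\int_0^1\partial_if(x+s\tau e_i)\,ds=0 .$$
The left side has positive derivative in $\tau$, so $\sigma_i$ is smooth. It exchanges the two points of a coordinate line at which $f$ has the same value, and it fixes $x$ exactly when $\partial_if(x)=0$.

Let $J_i$ be the Jacobian of $\sigma_i:M\to M$ with respect to $\mu$. Away from the fixed points,
$$J_i(x)=|\partial_if(x)|/|\partial_if(\sigma_ix)|.$$
Put $q_i=J_i/(1+J_i)$ and $q=\sum_iq_i$. The measure $q_i\mu$ is invariant under $\sigma_i$.

The *chord walk* on $M$ picks $i$ uniformly, then moves from $x$ to $\sigma_ix$ with probability $q_i(x)$ and otherwise stays. Its kernel $P$ is reversible for $\mu$ and preserves continuous functions. Its Dirichlet form is a constant multiple of
$$\mathcal E(g)=\sum_i\int_M(g-g\circ\sigma_i)^2q_i\,d\mu\le4d\|g\|^2 .$$

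A word $w=(i_1,\dots,i_r)$ acts by $wx=\sigma_{i_r}\cdots\sigma_{i_1}x$, with Jacobian $J_w$. It is *reduced* if consecutive letters differ.

**Lemma 3.** *There are $\lambda>1$ and $c>0$ such that, for all $x\in M$, $i$ and $r\ge1$,*
$$q(x)\ge(1+\lambda)q_i(x),\qquad \sum_{w}J_w(x)\ge c\lambda^r,\tag{1}$$
*where the sum is over the reduced words of length $r$ with first letter $i$.*

*Proof.* Let $b^2=\max_i(\max\partial_i^2f/\min\partial_i^2f)$, so that $1\le b<d-1$. Suppose $f$ has minimum $-h$ on a chord of direction $i$. At either end of the chord, $(\partial_if)^2$ lies between $2h\min\partial_i^2f$ and $2h\max\partial_i^2f$. Hence $1/b\le J_i\le b$ and $1/(1+b)\le q_i\le b/(1+b)$. The first inequality follows with $\lambda=(d-1)/b$.

In the tree of reduced words, give the edge of letter $i$ at $w$ the conductance $J_w(x)q_i(wx)$. This has the same value at both ends of the edge, because $q_i=J_i\cdot q_i\circ\sigma_i$. By the first inequality, the edges following a given edge have at least $\lambda$ times its conductance in total. Thus $\sum_wJ_w(x)\ge\lambda^{r-1}q_i(x)$. ∎

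We fix $L\ge2$ such that every $\sigma_i$ is $(L-1)$-Lipschitz on $M$ in the Euclidean distance. For $f=f_0+\theta F$, compactness allows us to choose $\lambda$, $L$ and all bounds on derivatives deterministically. The letters $c,C$ denote positive constants that may change from line to line.

The *cell* $(j,k)$ has level $j$, core $2^{-j}(k+[0,1)^d)$, plateau $2^{-j}(k+[-2,2]^d)$ and support $2^{-j}(k+(-3,3)^d)$. Its *coefficient* is $\omega_{jk}$. Changing the coefficient adds a constant to $f$ on the plateau and leaves $f$ unchanged outside the support.

We write $\langle u\rangle_I$ for the average of $u$ over an axis-parallel cube $I$. The Efron–Stein inequality [9] gives
$$\bigl\langle(u-\langle u\rangle_I)^2\bigr\rangle_I\le\sum_i\langle(u-u_i)^2\rangle_I\tag{2}$$
for any functions $u_i$ such that $u_i$ does not depend on $x_i$.

## 3 Dynamics of the chord walk

Throughout this section $f$ is the random function of Theorem 2.

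**Theorem 4.** *Almost surely there is $C$ such that $\|g\|^2\le C\mathcal E(g)$ for all $g\in L^2(\mu)$ with $\int g\,d\mu=0$.*

We exclude four kinds of almost invariant functions in turn: those living near short cycles, those living on a few small balls, those of high frequency, and nonconstant invariant ones.

### 3.1 Escaping from short cycles

For a finite set $\Xi\subset M$, let $n_i(\Xi)$ be the number of values that the $i$th coordinate takes on $\Xi$. Let $h(\Xi)$ be the number of pairs $(x,i)$ with $x\in\Xi$ and $\sigma_ix=x$.

**Lemma 5.** *Almost surely, $|\Xi|+h(\Xi)\le\sum_in_i(\Xi)$ for every finite $\Xi\subset M$.*

*Proof.* Fix the number of points, the pattern of equalities among their coordinates, and the pairs counted by $h$. Also fix $j$, and require the points to be $8\cdot2^{-j}$ apart in the maximum norm. There are countably many such choices. A violation is a configuration with $D=\sum n_i$ parameters that solves $D'>D$ equations of the forms $f(x)=0$ and $\partial_if(x)=0$.

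For a fixed configuration, consider the variables $\omega,\omega'$ of the level $j$ cells whose cores contain the points. Given all other variables, they make the vectors $(f(x),\nabla f(x))$ independent, with bounded ranges and with densities bounded in terms of $j$. A solution makes all $D'$ quantities $O(\eta)$ at some point of an $\eta$-net of the parameter set. This has probability $O(\eta^{D'-D})$. Let $\eta\to0$. ∎

Let $\Sigma_r$ be the compact set of points of $M$ fixed by some nonempty reduced word of length at most $r$.

**Lemma 6.** *Almost surely, every orbit of the involutions is infinite and meets each $\Sigma_r$ in a finite set, and the chord walk on it is transient.*

*Proof.* Suppose $\Xi$ is a finite orbit. Fix $k$ and a nonempty slice $\Xi'=\Xi\cap\{x_k=s\}$. Let $t$ be the number of $i\ne k$ for which $\sigma_i$ has no fixed point in $\Xi'$. Every point of $\Xi'$ has a partner in each of these $t$ directions, so $|\Xi'|\ge2^t$ by induction on $t$. The number $h'$ of fixed pairs $(x,i)$ with $x\in\Xi'$ and $i\ne k$ is at least $d-1-t$. As $d\ge3$,
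$$\frac{|\Xi'|}{d}+\frac{h'}{d-1}\ge1+\frac{2^t}{d}-\frac t{d-1}>1 .$$
Summing over all $k$ and all slices contradicts Lemma 5.

Now view an orbit as a graph with edges $\{x,\sigma_ix\}$. List its vertices so that each one after the first has an earlier neighbour. Such a vertex adds at most 1 to $\sum n_i$, and adds nothing if it has two earlier neighbours. By Lemma 5, the number of loops plus the number of vertices with two earlier neighbours is at most $d-1$. So the graph is a tree with finitely many extra edges and loops. A point of $\Sigma_r$ lies within distance $r$ of one of these, which proves the second claim.

The graph is infinite, so it contains a full $(d-1)$-ary branch attached by a single edge. On this branch the chord walk is a lazy network walk with the conductances from Lemma 3. Send a unit flow into the branch, splitting it in proportion to the conductances. At depth $t$ the ratio of flow to conductance is $O(\lambda^{-t})$, so the flow has finite energy. A network carrying such a flow is transient [17, Chapter 2]. Hence the walk on the orbit is transient. ∎

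**Lemma 7.** *Almost surely the following hold for every $r$.*

(a) *If $\|g_n\|=1$, $\mathcal E(g_n)\to0$ and $g_n^2\mu\to\nu$ weakly, then $\nu(\Sigma_r)=0$.*

(b) *For every $\varepsilon>0$ there are an open $U\supset\Sigma_r$ and $C$ such that $\|g1_U\|^2\le\varepsilon\|g\|^2+C\mathcal E(g)$ for all $g$.*

*Proof.* In (a) we have $P(g_n^2)-g_n^2\to0$ in $L^1(\mu)$. By reversibility and continuity, $\nu$ is stationary for $P$. Thus $\nu(\Sigma_r)=\int P^t(x,\Sigma_r)\,\nu(dx)$, which tends to 0 as $t\to\infty$ by Lemma 6.

If (b) fails, there are unit vectors $g_n$ whose squared norm on the $1/n$-neighbourhood of $\Sigma_r$ exceeds $\varepsilon+n\mathcal E(g_n)$. A weak limit point of $g_n^2\mu$ then contradicts (a). ∎

### 3.2 Escaping from small sets

We next need a quantitative statement about approximate orbits.

**Definition 8.** A *$\delta$-graph* is a finite loopless multigraph with the following data. Its edges are coloured by $1,\dots,d$, with at most one edge of each colour at a vertex. Each vertex $v$ has a position $x_v\in M$, and positions may coincide. Every edge $uv$ of colour $i$ satisfies $|\sigma_ix_u-x_v|\le\delta$ in both orientations. The *density* of the graph is the number of edges divided by the number of vertices.

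**Lemma 9.** *Let $Y_1,\dots,Y_n\subset M$ have diameter at most $\eta$. Let $m_k\ge0$ be weights, not all zero, with $m_k=0$ if $Y_k$ is empty. Let $m^i_{kl}=m^i_{lk}\ge0$ satisfy $\sum_lm^i_{kl}\le m_k$, and suppose that $m^i_{kl}>0$ only if $\operatorname{dist}(\sigma_iY_k,Y_l)\le\eta$. Then there is a $2L\eta$-graph with positions in $\bigcup Y_k$, at most $2n^3$ vertices, and density at least*
$$\frac{\sum_{i,k,l}m^i_{kl}}{2\sum_km_k}-\frac{2d}n .$$

*Proof.* Scale all weights so that $\sum m_k=n^3$, and place $\lceil m_k\rceil$ vertices in $Y_k$. For each colour $i$, choose a matching with $\lfloor m^i_{kl}\rfloor$ edges between classes $k\ne l$ and $\lfloor m^i_{kk}/2\rfloor$ edges inside class $k$. Rounding adds at most $n$ vertices and loses at most $dn^2$ edges. Since the first term in the display is at most $d/2$, the bound follows. ∎

Put $\rho_j=8\sqrt d\,2^{-j}$.

**Lemma 10.** *Almost surely, for all large $j$, no $2^{-j^3}$-graph contains vertices $o,v_1,\dots,v_d$ with both of the following properties.*

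(i) *The positions of $v_1,\dots,v_d$ are more than $2\rho_j$ apart.*

(ii) *Each $v_l$ has two neighbours that are joined to $o$ by paths of length at most $j$. All positions on these paths are more than $\rho_j$ from each of $x_{v_1},\dots,x_{v_d}$.*

*Proof.* Write $\delta=2^{-j^3}$. Fix the level $j$ cells whose cores contain the $x_{v_l}$, the colours along the $2d$ paths, and the colours of the $2d$ edges leading on to the $v_l$. There are $2^{O(j)}$ choices. The $d$ cells have disjoint supports, at distance more than $\rho_j/2$ from the paths.

Condition on all variables except the coefficients $\omega_1,\dots,\omega_d$ of these cells. Let $\tilde f$ be $f$ with these coefficients set to zero. At every step of the paths, the involutions of $f$ and $\tilde f$ agree. Take a $\delta$-net of $\{\tilde f=0\}$ with $O(\delta^{1-d})$ points. A net point next to $x_o$ then determines the ends of all the paths up to an error $2^{O(j)}\delta$.

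The two edges at $v_l$ have different colours. So every coordinate of $x_{v_l}$ agrees, up to $\delta$, with that coordinate of one of the two neighbours. The net point therefore determines points $z_l$, independent of the $\omega_l$, with $|z_l-x_{v_l}|\le2^{O(j)}\delta$. If the configuration exists, each $z_l$ lies in the plateau of its cell and
$$|\tilde f(z_l)+\theta2^{-j^2}\omega_l|\le2^{O(j)}\delta,\qquad l=1,\dots,d.$$
These conditions have probability at most $2^{O(j^2)}\delta^d$. Summing over all choices gives $2^{O(j^2)}\delta$, which is summable in $j$. ∎

**Proposition 11.** *For every $\varepsilon\in(0,1)$ there is $r$ such that the following holds almost surely. For each open $U\supset\Sigma_r$ there is $K\ge1$ such that, with*
$$\ell(V)=\bigl\lceil\exp\bigl(K\sqrt{\log V}\bigr)\bigr\rceil,$$
*every $2^{-\ell(V)^3}$-graph with $V$ vertices and positions outside $U$ has density at most $1+\varepsilon$.*

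*Proof.* We prove that the density is at most
$$\psi(V)=1+\varepsilon-\min\{\varepsilon/2,(\log V)^{-1/2}\}.$$

*Choice of constants.* Take a large integer $t_0$, and then $r>2t_0$ so large that the estimates below hold for all $V>r$ and $K\ge1$. These choices depend only on $d,L,\varepsilon$.

Given $U$, compactness of $M\setminus U$ provides $\delta_0>0$ with the following property:

(∗) In a $\delta_0$-graph outside $U$, the ends of a nonbacktracking path of length between 1 and $r$ have positions more than $\delta_0$ apart.

In particular such a graph has no cycle of length at most $r$. Take $K$ so large that every $j\ge\ell(2)$ satisfies the conclusion of Lemma 10 and $2\rho_j<\delta_0$.

Let $\Gamma$ be a counterexample with the least number $V$ of vertices. It contains a cycle, so $V>r$. Write $j=\ell(V)$, $\rho=\rho_j$ and $t_1=\lfloor\sqrt{\log V}\rfloor$. For a vertex set $W$, let $e(W)$ count the edges inside $W$ and let $\partial W$ count those leaving it. We shall find in $\Gamma$ the configuration excluded by Lemma 10.

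*Step 1: $\Gamma$ expands weakly.* Minimality, applied to the complement of a nonempty $W$, gives
$$e(W)+\partial W>\psi(V)|W|.\tag3$$
Hence all degrees are at least 2. For $|W|\le V/2$ we apply minimality to $W$ as well, and get
$$\partial W\ge(\psi(V)-\psi(V/2))|W|\ge|W|/\log^2V.\tag4$$

*Step 2: sets lying in few balls expand better.* Let $N_t(v)$ be the set of vertices whose position is within $L^t\rho$ of $wx_v$ for some word $w$ of length at most $t$. The neighbours of $N_t(v)$ lie in $N_{t+1}(v)$.

Let $t_0\le t\le t_1$, and let $W\neq\emptyset$ be contained in a union of at most $d$ sets $N_t(v)$. Its positions can be split into $n=d^{t+2}$ classes of diameter at most $2L^t\rho$. Apply Lemma 9 with the numbers of vertices and edges as weights. We obtain a $4L^{t+1}\rho$-graph with
$$V'\le2n^3\le\exp(C\sqrt{\log V})<V$$
vertices. We have $\ell(V')^3\le j/2$. We also have $4L^{t+1}\rho\le2^{-j/2}$, since $t\le\log j$. So minimality applies to this graph, and
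$$\frac{e(W)}{|W|}\le\psi(2n^3)+\frac{2d}n\le\psi(V)-\frac\gamma{\sqrt t}$$
for some $\gamma=\gamma(d)>0$. Here we used $(\log V)^{-1/2}\le1/t$ and the largeness of $t_0$. Thus $W$ is not the whole vertex set, and (3) gives
$$\partial W\ge\gamma|W|/\sqrt t.\tag5$$

We can therefore choose $v_1,\dots,v_d$ successively so that $v_l\notin N_{2t_0+1}(v_k)$ for $k<l$. They satisfy (i) of Lemma 10. Put $Z=\bigcup_lN_0(v_l)$. Distinct vertices of $Z$ are at graph distance more than $2t_0$. Within one set $N_0(v_l)$ this follows from (∗), and between two such sets it follows from the choice of the $v_l$.

*Step 3: removing $Z$ preserves expansion.* Let $W$ be disjoint from $Z$, with $|W|\le V/2$. Write $\partial W=b+b'$, where $b$ counts the edges to $Z$. We claim that $b'\ge b/2$.

Suppose not, and let $W_t$ be the set of vertices of $W$ within graph distance $t$ of $Z$. Extend each of the $b$ edges from $Z$ to a nonbacktracking path of length $t_0$. Apart from their initial vertices, these paths avoid $Z$ and each other. At most $b'$ of them leave $W$, so $|W_{t_0}|\ge t_0b/2$.

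For $t_0\le t\le t_1$, inequality (5) gives
$$\gamma|W_t|/\sqrt t\le\partial W_t\le3b/2+d\,|W_{t+1}\setminus W_t|.$$
If $|W_t|\ge tb/2$, the term $3b/2$ is at most half of the left side. Then
$$|W_{t+1}|\ge\Bigl(1+\frac{\gamma}{2d\sqrt t}\Bigr)|W_t|\ge\frac{(t+1)b}2 .$$
So these inequalities hold up to $t=t_1$, and $|W|\ge b\exp(c(\log V)^{1/4})$. But (4) gives $|W|\le\frac32b\log^2V$. This contradiction proves the claim.

By (4) it follows that $b'\ge|W|/(3\log^2V)$. Balls in $\Gamma-Z$ therefore grow by a factor of at least $1+1/(3d\log^2V)$ per step until they contain more than $V/2$ vertices. So $\Gamma-Z$ is connected, with diameter at most $C\log^3V\le j$. Each $v_l$ has two neighbours in $\Gamma-Z$. With any $o\notin Z$, this contradicts Lemma 10. ∎

**Proposition 12.** *Almost surely there is $\kappa>0$ such that, for all large $j$, we have $\mathcal E(g)\ge\kappa\|g\|^2$ whenever $g$ vanishes outside a union of $j^5$ balls of radius $2^{-j/2}$.*

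*Proof.* Choose $\varepsilon\in(0,1)$ with $4\varepsilon<\lambda-1$. Take $r$ from Proposition 11, and let $U\supset\Sigma_r$ be open. Let $Y\subset M\setminus U$ be a Borel set covered by $j^5$ such balls, and partition it accordingly into sets $Y_k$. By (1), Lemma 9 applies to
$$m^i_{kl}=\int_{Y_k\cap\sigma_iY_l}q_i\,d\mu,\qquad m_k=\frac1{1+\lambda}\int_{Y_k}q\,d\mu .$$
Since $\ell(2j^{15})^3=o(j)$, Proposition 11 applies to the resulting graph when $j$ is large. Hence
$$\sum_i\int_{Y\cap\sigma_iY}q_i\,d\mu\le\frac{2+4\varepsilon}{1+\lambda}\int_Yq\,d\mu,$$
and so $\sum_i\int_{Y\setminus\sigma_iY}q_i\,d\mu\ge c\mu(Y)$.

If $g$ also vanishes on $U$, apply this to $Y=\{g^2>t\}$ and integrate over $t$:
$$c\|g\|^2\le\sum_i\int(g^2-g^2\circ\sigma_i)_+\,q_i\,d\mu\le C\|g\|\,\mathcal E(g)^{1/2}.$$
Thus $\mathcal E(g)\ge\kappa_0\|g\|^2$, where $\kappa_0$ does not depend on $U$. For general $g$ this gives
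$$\kappa_0\|g1_{M\setminus U}\|^2\le2\mathcal E(g)+8d\|g1_U\|^2.$$
It remains to choose $U$ by Lemma 7(b), with a coefficient of $\|g\|^2$ that is small compared with $\kappa_0/d$. ∎

### 3.3 High frequencies

The next lemma turns an estimate on small sets into a bound for a random operator.

**Lemma 13.** *Let $B_k$ be finitely many independent random quadratic forms on a real Hilbert space of dimension $D$. Suppose $0\le B_k\le R_k$, where the forms $R_k$ are deterministic and*
$$\sum_kR_k(v)\le\Lambda|v|^2,\qquad \sum_{k\in I}R_k(v)\le\varepsilon^2\Lambda|v|^2\quad\text{for }|I|\le p.$$
*Then, with probability at least $1-D4^{-p}$, we have $|\sum_k(B_k-\mathbb EB_k)(v)|\le4\varepsilon\Lambda|v|^2$ for all $v$.*

*Proof.* Let $T_k$ be the symmetric operator of $B_k-\mathbb EB_k$, and let $T=\sum T_k$. Since $-R_k\le T_k\le R_k$, we have $|\langle u,T_kv\rangle|^2\le R_k(u)R_k(v)$.

Let $\mathbb E_k$ denote averaging over $B_k$ alone. A random vector $u$ that is a function of the $B_k$ has a Hoeffding decomposition $u=\sum_Iu_I$, with $u-\mathbb E_ku=\sum_{I\ni k}u_I$. The terms are orthogonal in expectation for every deterministic form. If $u$ has degree at most $p$, meaning that $u_I=0$ for $|I|>p$, then
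$$\sum_k\mathbb ER_k(u-\mathbb E_ku)=\sum_I\sum_{k\in I}\mathbb ER_k(u_I)\le\varepsilon^2\Lambda\,\mathbb E|u|^2 .$$
Also $\sum_k\mathbb ER_k(\mathbb E_ku)\le\sum_k\mathbb ER_k(u)\le\Lambda\mathbb E|u|^2$. Since $\mathbb E_kT_k=0$,
$$\mathbb E\langle u,T_kv\rangle=\mathbb E\langle u-\mathbb E_ku,T_kv\rangle+\mathbb E\langle\mathbb E_ku,T_k(v-\mathbb E_kv)\rangle.$$
For $u,v$ of degree at most $p$, Cauchy–Schwarz now gives
$$|\mathbb E\langle u,Tv\rangle|\le2\varepsilon\Lambda(\mathbb E|u|^2\,\mathbb E|v|^2)^{1/2}.$$

For a fixed unit vector $e$, the vector $T^me$ has degree at most $m$. Taking $v=T^{m-1}e$ and $u=T^me$ for $m=1,\dots,p$ yields $\mathbb E|T^pe|^2\le(2\varepsilon\Lambda)^{2p}$. So $\mathbb E\operatorname{tr}T^{2p}\le D(2\varepsilon\Lambda)^{2p}$, and Markov's inequality finishes the proof. ∎

We shall use the randomness inside a small region while keeping the rest of $M$ fixed.

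**Definition 14.** A *window* is an open axis-parallel cube $S$ with rational vertices and $\bar S\subset(0,1)^d$, together with signs $s_i$, such that for every $i$ and $x\in\bar S$:

- $s_i\partial_if(x)>0$;
- the line $x+\mathbb Re_i$ meets $M$ at a point $\tau_i(x)\notin\bar S$ where $s_i\partial_if<0$.

The window has *depth* $r$ if the sets $w(M\cap S)$, over reduced words of length at most $r$, are disjoint.

Every point of $M\setminus\Sigma_{2r}$ lies in a window of depth $r$. The map $\tau_i$ is smooth, does not depend on $x_i$, and equals $\sigma_i$ on $M\cap S$. Define $\mathcal E_S$ like $\mathcal E$, but with the $i$th integral restricted to $x,\sigma_ix\notin S$. Neither $\mathcal E_S$ nor $\tau_i$ depends on the coefficients of cells supported in $S$.

**Lemma 15.** (a) *There are constants $C,C_r$ such that, if $S$ has depth $r$ and $g$ vanishes on $S$, then*
$$\mathcal E(g)\le C\lambda^{-r}\|g\|^2+C_r\mathcal E_S(g).$$

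(b) *Almost surely there are $r_1$ and $m$ with the following property. If $S$ has depth $r_1$, $j$ is large, $g$ vanishes on $S$, and $Y\subset M$ is a Borel set covered by $dj^4$ balls of radius $2^{-2j/3}$, then*
$$\|g1_Y\|^2\le m\bigl(\mathcal E_S(g)+\|g\|^2/\log j\bigr).\tag6$$

*Proof.* (a) We have $\mathcal E(g)\le\mathcal E_S(g)+2\sum_i\int_{M\cap S}g(\sigma_ix)^2d\mu$. For a reduced word $w$ of length $r$ with first letter $i$, write
$$g(\sigma_ix)^2\le2g(wx)^2+2(g(wx)-g(\sigma_ix))^2 .$$
Multiply by $J_w(x)$, sum over $w$, and integrate over $M\cap S$. By (1) the left side gains a factor $c\lambda^r$. The first terms on the right add up to at most $2\|g\|^2$, by disjointness. The path from $\sigma_ix$ to $wx$ avoids $S$, so the second terms add up to at most $C_r\mathcal E_S(g)$.

(b) Choose $r_1$ with $C\lambda^{-r_1}\le\kappa/2$. By (a), Proposition 12 then holds for $\mathcal E_S$ and functions vanishing on $S$, with a smaller constant.

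Let $R=\lfloor\sqrt{\log j}\rfloor$, let $n(x)$ be the least length of a word taking $x$ into $Y$, and put $\chi=(1-n/R)_+$. For large $j$, the function $\chi$ vanishes outside $j^5$ balls of radius $2^{-j/2}$. Also $|\chi-\chi\circ\sigma_i|\le1/R$. Hence
$$\|g1_Y\|^2\le\|\chi g\|^2\le C\mathcal E_S(\chi g)\le C\bigl(\mathcal E_S(g)+R^{-2}\|g\|^2\bigr).\qquad∎$$

Let $\mathcal H_j$ consist of the restrictions to $M$ of functions that are constant on dyadic cubes of side $2^{-j^3}$. Its dimension is at most $2^{dj^3}$. We write $H^{s}$ for the Sobolev spaces of $M$.

**Proposition 16.** *Almost surely, for each $z\in M\setminus\Sigma_{2r_1}$ there are a neighbourhood $O$ of $\sigma_dz$ and a constant $C$ such that, for every rational $\varepsilon\in(0,1)$, all large $j$ and all $g\in\mathcal H_j$,*
$$\|g1_O\|^2\le C\bigl(\varepsilon\|g\|^2+\varepsilon^{-1}\mathcal E(g)+4^{j^2}\|g\|_{H^{-1}}^2\bigr).$$

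*Proof.* *Step 1: averaging over the position of the ridge.* Fix a rational cube $S$ with signs, an integer $m$, and $\varepsilon$. Put $a=\theta2^{-j^2}$. Consider the cells $(j,k)$ supported in $S$ with $k$ in one residue class modulo $6\mathbb Z^d$. Their supports are disjoint. Condition on all variables except their coefficients, and let $\tilde f$ be $f$ with these coefficients set to zero. On the plateau $Q_k$ we have $f=\tilde f+a\omega_{jk}$.

Work on the following event, which is determined by $\tilde f$: the cube $S$ is a window for $\tilde f$, we have $|\partial_i\tilde f|\ge1/m$ on $\bar S\cup\tau_i(\bar S)$ for every $i$, and (6) holds at level $j$. Constants below may depend on $m$.

Put $g_i=g\circ\tau_i$ and $D_g=\sum_{i<d}(g_i-g_d)^2$. For each $k$ such that $Q_k$ meets $\{|\tilde f|\le a\}$, let
$$B_k(g)=\int_{M\cap Q_k}D_g\,d\mu .$$
These are independent random quadratic forms in the restriction of $g$ to $M\setminus S$. Projecting along the coordinate lines gives
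$$B_k(g)\le R_k(g):=C\sum_i\int_{\tau_i(Q_k)}g^2d\mu .$$
The coarea formula gives
$$\mathbb EB_k(g)=\frac1{2a}\int_{Q_k\cap\{|\tilde f|\le a\}}D_g\,dx .\tag7$$

Give the restrictions of $\mathcal H_j$ to $M\setminus S$ the squared norm
$$|g|^2=\|g1_{M\setminus S}\|^2+\varepsilon^{-2}\mathcal E_S(g).$$
On each retained plateau $|\tilde f|\le C2^{-j}$, so a coordinate line meets a bounded number of them. Thus $\sum_kR_k(g)\le C|g|^2$. Each $\tau_i(Q_k)$ has diameter $O(2^{-j})$. So by (6), for large $j$, any $j^4$ of the $R_k(g)$ sum to at most $C\varepsilon^2|g|^2$.

Apply Lemma 13 with $p=j^4$. Since $g_i=g\circ\sigma_i$ on $M\cap S$, we have $\sum_kB_k(g)\le C\mathcal E(g)$. Therefore, except with probability $2^{dj^3}4^{-j^4}$,
$$\sum_k\mathbb EB_k(g)\le C\bigl(\varepsilon\|g\|^2+\varepsilon^{-1}\mathcal E(g)\bigr)\qquad\text{for all }g\in\mathcal H_j.\tag8$$

There are countably many choices of $S$, the signs, $m$ and $\varepsilon$. If $S$ is a window of depth $r_1$ for $f$, the event above holds for some $m$ and all large $j$, by Lemma 15(b). By Borel–Cantelli, almost surely (8) holds for every such window, every rational $\varepsilon$, all large $j$ and all $6^d$ residue classes.

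*Step 2: from the average to local oscillation.* Take such a window containing $z$. Near $z$, the surface $M$ is a graph in direction $e_d$ over a small ball $\Omega\subset\mathbb R^{d-1}$. For $y\in\Omega$, take the level $j$ cell whose core contains the point of this graph above $y$. The corresponding $\tilde f$ has a zero above $y$ within distance $ma$ of that point.

Let $I_y$ be the cube of side $\eta=ca$ centred at this zero. For small $c$ and large $j$ it lies in $Q_k\cap\{|\tilde f|\le a\}$. A given point belongs to $I_y$ only for a set of $y$ of measure at most $\eta^{d-1}$. By (2) and (7),
$$\int_\Omega\operatorname{Var}_{I_y}(g_d)\,dy\le\int_\Omega\langle D_g\rangle_{I_y}\,dy\le C\sum_k\mathbb EB_k(g),\tag9$$
where the sum now runs over all residue classes.

Regard $g_d$ as a function of $y$. It is the function $g$ in a chart around $\sigma_dz$. Let $\varphi_\eta$ be a standard mollifier supported in $[-\eta/2,\eta/2]^{d-1}$. Then
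$$\langle g_d^2\rangle_{I_y}\le C\operatorname{Var}_{I_y}(g_d)+C(g_d*\varphi_\eta)(y)^2,\qquad \|g_d*\varphi_\eta\|_{L^2(\Omega)}\le C\eta^{-1}\|g\|_{H^{-1}}.$$
Integrating the first inequality over $\Omega$ and using (8) and (9) proves the proposition. ∎

**Proposition 17.** *Almost surely there is $\kappa'>0$ such that $\mathcal E(g)\ge\kappa'\|g\|^2$ on a closed subspace of finite codimension.*

*Proof.* Otherwise there is an orthonormal sequence $u_n$ with $\mathcal E(u_n)\to0$. We first localize it in frequency.

Let $\Delta\ge0$ be the weighted Laplacian of $(M,\mu)$, and let $\Pi_k$ be the spectral projection of $(1+\Delta)^{1/2}$ onto $[2^k,2^{k+1})$. The operators $U_ig=g\circ\sigma_i$ are bounded on $H^1$ and on $H^{-1}$, so
$$\|\Pi_kU_i\Pi_l\|\le C2^{-|k-l|}.$$
Choose functions $\chi_j$ supported in $[(j+1)^2,(j+3)^2]$, with Lipschitz constants $O(1/j)$, such that $\chi_j^2+\chi_{j+1}^2=1$ on $[(j+2)^2,(j+3)^2]$. Put $\Phi_j=\sum_k\chi_j(k)\Pi_k$. Schur's test gives $\|\Phi_jU_i-U_i\Phi_j\|\le C/j$. Hence, for fixed $j_0$,
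$$\sum_{j\ge j_0}\mathcal E(\Phi_ju_n)\le C\mathcal E(u_n)+C/j_0,\qquad \sum_{j\ge j_0}\|\Phi_ju_n\|^2\to1\quad(n\to\infty).$$
The limit holds because each $\Pi_k$ has finite rank. So along some sequence $j\to\infty$ there are unit vectors $h_j$ in the range of $\Phi_j$ with $\mathcal E(h_j)\to0$.

We have $\|h_j\|_{H^{-1}}\le2^{-(j+1)^2}$. By Sobolev embedding, $h_j$ has Lipschitz constant $2^{O(j^2)}$. It is therefore uniformly within $2^{O(j^2)-j^3}$ of some $g_j\in\mathcal H_j$. Thus $\mathcal E(g_j)\to0$ and $2^{j^2}\|g_j\|_{H^{-1}}\to0$.

Let $\nu$ be a weak limit point of the probability measures $h_j^2\mu$. Applying Proposition 16 to $g_j$ and then letting $\varepsilon\to0$ shows that $\nu$ vanishes near $\sigma_dz$ for every $z\notin\Sigma_{2r_1}$. So $\nu$ is carried by $\sigma_d\Sigma_{2r_1}\subset\Sigma_{2r_1+2}$. This contradicts Lemma 7(a). ∎

### 3.4 Invariant functions

*Proof of Theorem 4.* By Proposition 17 it suffices to show that $\mathcal E(g)=0$ only for constant $g$. Passing to level sets, we may assume that $g$ is an invariant indicator function.

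Fix a rational cube $S$ with signs, and a cell supported in $S$, with plateau $Q$. Condition on all variables except the coefficient $\omega$ of this cell. On $Q$ we have $f=\tilde f+a\omega$ with a constant $a>0$. Call $\omega$ *bad* if

- $S$ is a window;
- the kernel of $\mathcal E_S$ in $L^2(M\setminus S)$ is finite dimensional;
- some invariant indicator $g$ is not locally constant on $M\cap\operatorname{int}Q$, up to null sets.

We show that only countably many values are bad. A finite dimensional space contains finitely many indicators. So the restriction $u$ of $g$ to $M\setminus S$ belongs to a finite list that does not depend on $\omega$. Fix $u$ in this list, and let $T_u$ be the set of $\omega$ for which $u\circ\tau_1=\dots=u\circ\tau_d$ almost everywhere on $M\cap Q$. A bad value with restriction $u$ lies in $T_u$, and the common value of these functions is then $g$.

For $\zeta\in C_c^\infty(\operatorname{int}Q)$, writing the integral in the variables $x_{-i}$ gives
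$$\frac d{d\omega}\int_M(u\circ\tau_i)\,\zeta\,d\mu=-a\int_M(u\circ\tau_i)\,\partial_i\Bigl(\frac\zeta{\partial_if}\Bigr)d\mu .$$
This needs no regularity of $u$, because $u\circ\tau_i$ does not depend on $x_i$. The $d$ functions being differentiated agree on $T_u$, so their derivatives agree at its nonisolated points. At a bad value that is not isolated in $T_u$ we would thus have
$$\int_Mg\operatorname{div}(\zeta\xi_i)\,d\mu=0,\qquad \xi_i=\frac{e_i}{\partial_if}-\frac{e_d}{\partial_df},\quad i<d.$$
The fields $\zeta\xi_i$ are tangent to all level sets of $f$, so their Euclidean divergence equals their divergence on $(M,\mu)$. The $\xi_i$ span the tangent spaces of $M$. Hence $g$ would have zero distributional gradient on $M\cap\operatorname{int}Q$, contrary to badness.

Every bad value is therefore an isolated point of one of finitely many sets $T_u$, and there are only countably many. The bad event is a projection of a Borel set, so it is measurable for the completed product measure. By Fubini's theorem it is null. Almost surely it occurs for no choice of cube, signs and cell.

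By Proposition 17 and Lemma 15(a), the kernel of $\mathcal E_S$ is finite dimensional whenever $S$ has depth $r$ with $C\lambda^{-r}<\kappa'$. So $g$ is locally constant on $M\setminus\Sigma_{2r}$. Every orbit meets this open set, by Lemma 6. By invariance $g$ is locally constant on all of $M$, and $M$ is connected. ∎

## 4 Mixing of the Gibbs sampler

We now return to $X(t)$. Let $E_i$ be the conditional expectation under $\pi$ given $x_{-i}$, and let $P_A=\frac1d\sum_iE_i$ be the transition operator. It is positive semidefinite, and
$$\mathcal D(g):=\sum_i\int(g-E_ig)^2d\pi=d\,\langle g,(1-P_A)g\rangle_\pi .$$
First we show that the chain approaches the ridge quickly.

**Lemma 18.** *Let $f$ be admissible and $\Psi=1+A^2f^2$. There are $c,C>0$, independent of $A$, such that $P_A\Psi\le(1-c)\Psi+C$.*

*Proof.* Let $m_i(x)$ be the minimum of $f^2$ on the segment of the cube through $x$ in direction $i$. It suffices to prove
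$$E_i(f^2)\le m_i+C/A^2,\qquad \min_im_i\le(1-c)f^2 .$$

Let $u$ be the restriction of $f$ to the segment. Split the segment at the minimizer $s_0$ of $u$ into at most two monotone pieces. On each piece, $u'^2$ is comparable to $u-v_*$, where $v_*=u(s_0)-u'(s_0)^2$. So $u$ maps length measure on the piece to a density comparable to $(v-v_*)^{-1/2}$ on an interval $I$. Since $u>0$ at both ends of the segment, $\min_Iv^2=m_i$ for each piece.

By convexity, the nested intervals $I_t=\{v\in I:v^2\le m_i+t\}$ satisfy $|I_{nt}|\le n|I_t|$ for $n\ge1$. The mass of an interval $[v_1,v_2]\subset I$ is comparable to $(v_2-v_1)(v_2-v_*)^{-1/2}$. Hence the length $l(t)$ of $\{u^2\le m_i+t\}$ satisfies $l(nt)\le Cn\,l(t)$. It follows that
$$A^2\bigl(E_i(f^2)-m_i\bigr)\le\frac{\sum_{n\ge1}ne^{1-n}\,l(n/A^2)}{e^{-1}\,l(1/A^2)}\le C.$$

If $f(x)\le0$, every $m_i(x)$ vanishes. Otherwise let $x^*$ minimize $f$. By convexity, some $i$ satisfies $\partial_if(x)(x_i^*-x_i)\le f(x^*)/d<0$. Moving $x_i$ a small fixed fraction of the way towards $x_i^*$ then lowers $f$ by a fixed amount $c'>0$. So $m_i(x)\le(f(x)-c')_+^2\le(1-c)f(x)^2$. ∎

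**Proposition 19.** *If an admissible $f$ satisfies the conclusion of Theorem 4, then there is $c>0$ such that $\operatorname{gap}(X)\ge c$ for all large $A$.*

*Proof.* We use the Lyapunov function argument of [2]. Reversibility and the inequality
$$2g(x)g(y)\le g(x)^2\frac{\Psi(y)}{\Psi(x)}+g(y)^2\frac{\Psi(x)}{\Psi(y)}$$
give $\langle g,P_Ag\rangle_\pi\le\int g^2(P_A\Psi/\Psi)\,d\pi$. By Lemma 18, there is a constant $R$ such that
$$\int g^2d\pi\le C\mathcal D(g)+C\int_Ng^2d\pi,\qquad N=\{x:\operatorname{dist}(x,M)\le R/A\}.\tag{10}$$

For $x\in M$ put $I_x=x+[-2R/A,2R/A]^d$. On these cubes the density of $\pi$ is comparable to $A$. The $\mu$-measure of $\{x:y\in I_x\}$ is $O(A^{1-d})$ for all $y$, and is comparable to $A^{1-d}$ for $y\in N$. Thus for $u\ge0$,
$$c\int_Nu\,d\pi\le\int_M\langle u\rangle_{I_x}\,d\mu(x)\le C\int u\,d\pi.\tag{11}$$

Let $G(x)=\langle g\rangle_{I_x}$. The cubes $I_x$ and $I_{\sigma_ix}$ are translates in direction $i$, so $E_ig$ has the same average on both. Therefore
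$$G(x)-G(\sigma_ix)=\langle g-E_ig\rangle_{I_x}-\langle g-E_ig\rangle_{I_{\sigma_ix}},$$
and (11) gives $\mathcal E(G)\le C\mathcal D(g)$. By assumption, there is a constant $b$ with $\|G-b\|^2\le C\mathcal D(g)$. Using (2) with $u_i=E_ig$, and then (11), we get
$$\int_N(g-b)^2d\pi\le C\int_M\Bigl((G(x)-b)^2+\sum_i\langle(g-E_ig)^2\rangle_{I_x}\Bigr)d\mu(x)\le C\mathcal D(g).$$
Applying (10) to $g-b$ yields $\operatorname{Var}_\pi(g)\le C\mathcal D(g)$. ∎

*Proof of Theorem 2.* The bound on the gap follows from Theorem 4 and Proposition 19.

Start the chain anywhere. By Lemma 18, after $t=\lceil C\log A\rceil$ steps we have $\mathbb E\Psi(X(t))\le C'$. Consider the event that every coordinate has been redrawn by time $t$ and that $\Psi(X(t))\le4C'/\alpha$. For large $A$ it has probability at least $1-\alpha/2$.

Each one-dimensional conditional density of $\pi$ is at most $CA^2$, because its logarithm is $CA^2$-Lipschitz. Fix a sequence of coordinate choices in which every coordinate occurs. The last draws of the $d$ coordinates then have joint density at most $(CA^2)^d$. On $\{\Psi\le4C'/\alpha\}$ the density of $\pi$ is bounded below independently of $A$. So, conditionally on our event, $X(t)$ has density at most $C_\alpha A^{2d}$ with respect to $\pi$. The spectral gap gives
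$$\|\mathcal L(X(t+s))-\pi\|_{\rm TV}\le\alpha/2+C_\alpha^{1/2}A^d(1-c)^s .$$
This is at most $\alpha$ for some $s=O(\log A)$. ∎

We record the order in which the constants of Section 3 are chosen. First $\lambda$ determines $\varepsilon$, $t_0$, $r$ and $\kappa_0$ in Section 3.2. These determine $U$, and then $K$ and $\kappa$. Next $\kappa$ determines the depth $r_1$ in Section 3.3. Finally $\kappa'$ determines the depth in Section 3.4. No choice depends on a later one.

## 5 Further estimates

The upper bound of Theorem 2 has the right order.

**Theorem 20.** *For every admissible $f$ there is $\beta'>0$ such that, for each $0<\alpha<1$ and large enough $A$,*
$$t_{\rm mix}(X,\alpha)\ge\beta'\log A.$$

*Proof.* Start at $x\in M$. By Lemma 18, $\mathbb Ef(X(t))^2\le C/A^2$ for all $t$. So with probability $1-o(1)$ we have $|f(X(t))|\le A^{-2/3}$ for all $t\le\log A$.

On this event, strong convexity shows that a step in direction $i$ from $y$ ends within $CA^{-1/3}$ of either $y$ or $\sigma_iy$. The involutions are Lipschitz near $M$. So $X(t)$ lies within $C^tA^{-1/3}$ of one of the at most $(d+1)^t$ points $wx$ with $|w|\le t$.

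A ball of radius $s$ centred on $M$ has $\pi$-measure $O(s^{d-1})$. If $t\le\beta'\log A$ with $\beta'$ small, the union of our balls therefore has $\pi$-measure $o(1)$, while it contains $X(t)$ with probability $1-o(1)$. ∎

Some admissible functions must be excluded from Theorem 2. The next statement covers round spheres.

**Proposition 21.** *If $f(x)=f_1(x_1)+\dots+f_d(x_d)$ is admissible, then $\operatorname{gap}(X)=O(A^{-2})$.*

*Proof.* Take $g=f_1(x_1)$. Then $E_ig=g$ for $i\ne1$, and $g-f$ does not depend on $x_1$. Hence $\mathcal D(g)\le\int f^2d\pi=O(A^{-2})$. The variance of $g$ converges to its variance under $\mu/\mu(M)$, which is positive. ∎

The function $u-v$ in Diaconis's example has the same additive form, and the same test function accounts for the order $A^2$ there. Among admissible functions, Theorem 2 shows that this slow behaviour is exceptional.

The bound on the gap is unaffected, up to a constant, if $\pi$ is multiplied by a fixed density bounded above and below. Indeed, $\operatorname{Var}_\pi(g)$ and each term of $\mathcal D(g)$ are infima of integrals $\int(g-u)^2d\pi$ over classes of $u$ that do not depend on $\pi$. So for $f$ as in Theorem 2, the likelihood $\exp(-A^2f^2)$ and any such prior give a posterior whose Gibbs sampler has bounded relaxation time as $A\to\infty$.

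Condition 3 of Definition 1 was used only through (1). We do not know whether Theorem 2 holds without it.
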